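# A Short Proof of Nearly Optimal Regret for Contextual Dueling Bandits from Adversarial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that relies on pairwise preferences can be misled by an adversary who flips some of the labels. Di, He and Gu (2025) proposed the algorithm RCDB for this problem, with regret $\tilde O(d\sqrt T/\kappa+dC/\kappa)$. Here $d$ is the dimension, $T$ the horizon, $C$ the number of flips and $\kappa$ a lower bound on the slope of the link function. We give a short, self-contained proof of this bound for the same algorithm and parameters. A single telescoping sum of leverage scores controls both the label noise and the regret, and the only probabilistic tools are Hoeffding's lemma and Ville's inequality.

Like the original proof, ours needs the slope bound to hold between the true parameter and its estimates. The published assumptions do not ensure this, and we show that without it the theorem is false, even for the sigmoid link. The condition holds automatically when the estimate is restricted to a convex parameter set, and the same proof covers that case.

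## 1 Introduction

Contextual dueling bandits model learning from comparisons: the agent proposes two actions and is told which one is preferred. When up to $C$ of these answers can be reversed, Di et al. (2025) give less weight to uncertain comparisons in the maximum likelihood estimator (MLE). Their main result, Theorem 5.3, bounds the regret of the resulting algorithm RCDB by $\tilde O(d\sqrt T/\kappa+dC/\kappa)$.

Their proof imports the self-normalized inequality for vector martingales of Abbasi-Yadkori et al. (2011), which rests on a Gaussian mixture of supermartingales. It then divides the rounds into two classes according to their weights. It builds an auxiliary covariance matrix for one class and applies the elliptical potential lemma to each.

We replace this machinery by two computations with one scalar per round, the leverage $h_t$ of the comparison. Our contributions are as follows.

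- **Label noise.** Since the label is binary, the squared norm of the accumulated noise has only two possible next values. Hoeffding's lemma shows that its exponential grows in expectation by a factor of at most $e^{h_t/2}$. This gives the confidence radius that RCDB prescribes, with no mixture, covering or truncation argument.
- **Regret.** We average two bounds on the regret of a round, with weights $h_t$ and $1-h_t$. The resulting inequality holds in every round, and is summed using the same bound on $\sum_t h_t$ as the noise.
- **The slope condition.** The original proof applies the slope bound between the true parameter and the MLE, although the MLE may leave the set on which that bound is assumed. We make this hypothesis explicit and give two settings in which it always holds. We also give an instance where it fails and RCDB has linear regret.

The entire proof of the regret bound is in Appendices A.1 and B.

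**Table 1.** Comparison of the two proofs.

| Step | Di et al. (2025) | This paper |
|---|---|---|
| Label noise | Vector self-normalized inequality (cited) | Hoeffding's lemma for a two-valued increment, then Ville's inequality |
| Estimation error | Mean-value matrix and a matrix inequality | Scalar mean value theorem and one inner product |
| Summing the regret | Two classes of rounds and an auxiliary matrix | One inequality for all rounds |
| Log-determinant estimates | Three | One |

**Notation.** We write $[T]=\{1,\dots,T\}$, and $\|v\|_A=\sqrt{v^\top Av}$ for a positive definite matrix $A$. The symbol $\preceq$ is the positive semidefinite order. The notation $\tilde O$ suppresses logarithmic factors.

## 2 Related Work

**Contextual Bandits with Corruption.** Lykouris et al. (2018) introduced stochastic bandits with a corruption budget. For linear contextual bandits, He et al. (2022) obtained regret $\tilde O(d\sqrt T+dC)$ by uncertainty weighting. The weights used here are theirs, as is the triangle inequality that bounds the effect of the flips. Kim et al. (2026) combine such weights with online mirror descent and obtain a sharper dependence on curvature for self-concordant links. Their analysis uses Gaussian mix losses and a self-bounding inequality.

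**Dueling Bandits with Adversarial Feedback.** Dueling bandits are due to Yue et al. (2012), and linear contextual versions were studied by Saha (2021) and Bengs et al. (2022). Agarwal et al. (2021) considered flipped labels with finitely many arms. The closest work to ours is Di et al. (2025). We keep its outline of a confidence bound followed by optimism. We also keep its treatment of the symmetric selection rule, which appears in Di et al. (2024). Oh (2026) extends the weighting to delays and post-serving contexts, and also divides the rounds by weight.

**Self-Normalized Bounds.** Our noise bound is not a new inequality, since it follows from Abbasi-Yadkori et al. (2011). Tracking a quadratic form round by round goes back to Dani et al. (2008), who use Freedman's inequality with an induction and obtain a larger radius. The deterministic step (B.2) is the one used to analyze the forecaster of Vovk (2001) and Azoury and Warmuth (2001). The passage from such inequalities to tail bounds is developed by Abbasi-Yadkori et al. (2012), Rakhlin and Sridharan (2017), Clerico et al. (2025) and Chen et al. (2026). Our argument is a direct form of this idea for weighted binary labels.

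**Generalized Linear Bandits.** It is well known that the MLE can leave the parameter set. Filippi et al. (2010) add a projection step, and Lee et al. (2024) use a norm-constrained MLE. The constraint in Theorem 5.3(b) is this standard remedy.

## 3 Preliminaries

In round $t\in[T]$ the agent sees a context $x_t\in\mathcal X$, which may depend on the past, and picks actions $a_t,b_t\in\mathcal A$. Preferences follow
$$\mathbb P(a\succ b\mid x)=\sigma\big(r^*(x,a)-r^*(x,b)\big).$$
The link $\sigma:\mathbb R\to\mathbb R$ is increasing and differentiable, and satisfies $\sigma(z)+\sigma(-z)=1$.

The true label is $l_t=\mathbb 1(a_t\succ b_t)$. An adversary sees the actions and $l_t$, and then reports $o_t\in\{0,1\}$, subject to $\sum_t|o_t-l_t|\le C$.

**Assumption 3.1.** The reward is $r^*(x,a)=\langle\theta^*,\phi(x,a)\rangle$ for a known feature map with $\|\phi(x,a)\|_2\le1$. The parameter $\theta^*$ lies in a set $\Theta\subseteq\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}$.

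**Assumption 3.2.** For some $\kappa\in(0,1]$, every $\theta\in\Theta$ satisfies
$$\dot\sigma\big(\langle\phi(x,a)-\phi(x,b),\theta\rangle\big)\ge\kappa\qquad\text{for all }x,a,b.\tag{3.1}$$

These are the assumptions of Di et al. (2025). The normalization $\kappa\le1$ appears in the proof of their Lemma 5.1.

Let $a_t^*$ maximize $r^*(x_t,\cdot)$. Throughout, maxima over actions are assumed to be attained. The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^Tr_t,\qquad r_t=2r^*(x_t,a_t^*)-r^*(x_t,a_t)-r^*(x_t,b_t).$$

We abbreviate $\phi_t=\phi(x_t,a_t)-\phi(x_t,b_t)$ and $p_t=\sigma(\phi_t^\top\theta^*)$. Let $\mathcal F_t$ be generated by everything that happens before $l_t$ is drawn. Given $\mathcal F_t$, the label $l_t$ is Bernoulli with mean $p_t$.

## 4 Algorithm

We recall RCDB, with the domain of the MLE made explicit. Given weights $w_i\in(0,1]$, define
$$\Sigma_t=\lambda I+\kappa\sum_{i<t}w_i\phi_i\phi_i^\top,\qquad g_t(\theta)=\lambda\theta+\sum_{i<t}w_i\big(\sigma(\phi_i^\top\theta)-o_i\big)\phi_i .$$
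The map $g_t$ is the gradient of the strongly convex function
$$\mathcal L_t(\theta)=\frac\lambda2\|\theta\|_2^2+\sum_{i<t}w_i\int_0^{\phi_i^\top\theta}\big(\sigma(z)-o_i\big)\,dz .$$

> **Algorithm 1** (RCDB with search set $\mathcal K$)
>
> **Require:** $\alpha,\beta,\lambda,\kappa$ and a closed convex set $\mathcal K$ containing $\Theta$ and $0$.
>
> For $t=1,\dots,T$:
> 1. Let $\theta_t$ minimize $\mathcal L_t$ over $\mathcal K$.
> 2. Given $x_t$, play a pair $(a_t,b_t)$ that maximizes the index
> $$\big(\phi(x_t,a)+\phi(x_t,b)\big)^\top\theta_t+\beta\|\phi(x_t,a)-\phi(x_t,b)\|_{\Sigma_t^{-1}}.$$
> 3. Put $s_t=\|\phi_t\|_{\Sigma_t^{-1}}$ and $w_t=\min\{1,\alpha/s_t\}$, with $w_t=1$ if $s_t=0$.
> 4. Receive $o_t$.

For $\mathcal K=\mathbb R^d$, Step 1 solves $g_t(\theta_t)=0$, and Algorithm 1 is exactly the published RCDB. For every $\mathcal K$ we have $\theta_1=0$, and first-order optimality gives
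$$\langle g_t(\theta_t),\theta_t-\theta^*\rangle\le0.\tag{4.1}$$

We use the published parameters. With $\delta\in(0,1)$ and $L=\log\big((1+2T/\lambda)/\delta\big)$, they are
$$\lambda=\frac1{B^2},\qquad\alpha=\frac{\sqrt d}{C\sqrt\kappa},\qquad\beta=\sqrt\lambda B+\alpha C+\sqrt{dL/\kappa}.\tag{4.2}$$
When $C=0$ we take $\alpha=\infty$ and $w_t=1$, and $\alpha C$ may be read as either $0$ or $\sqrt{d/\kappa}$. In all cases,
$$\beta\le(2+\sqrt L)\sqrt{d/\kappa}.\tag{4.3}$$

## 5 Main Results

In this section Assumptions 3.1 and 3.2 hold, and Algorithm 1 uses the parameters (4.2).

Call a run **regular** if (3.1) holds at every point of the segments joining $\theta^*$ to $\theta_1,\dots,\theta_T$. Di et al. (2025) use this property in the proof of their Lemma 5.1, where they apply $\dot\sigma(\cdot)\ge\kappa$ at an unspecified point between $\theta^*$ and $\theta_t$.

### 5.1 Known Number of Adversarial Feedback

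The analysis is built on the **leverage** of round $t$,
$$h_t=\kappa w_t\|\phi_t\|^2_{\Sigma_{t+1}^{-1}}.$$
The matrix here already includes round $t$. Since it does not depend on the label of that round, $h_t$ is $\mathcal F_t$-measurable.

**Lemma 5.1.** In every run we have $0\le h_t<1$,
$$(1-h_t)s_t\le\sqrt{\frac{h_t}\kappa}+\frac{h_t}{\kappa\alpha},\qquad\text{and}\qquad\sum_{t=1}^Th_t\le2d\log(1+2T/\lambda).$$

The same sum controls the estimation error.

**Lemma 5.2.** There is an event $\mathcal E$ of probability at least $1-\delta$ on which every regular run satisfies $\|\theta_t-\theta^*\|_{\Sigma_t}\le\beta$ for all $t\in[T]$.

Both lemmas are proved in Appendix B. They yield the regret bound, whose proof is in Appendix A.1.

**Theorem 5.3.** On an event of probability at least $1-\delta$, every regular run satisfies
$$\mathrm{Regret}(T)\le\frac{2d}{\kappa}\Big[L+(2+\sqrt L)\big(\sqrt{2TL}+2CL\big)\Big]=\tilde O\Big(\frac{d\sqrt T}\kappa+\frac{dC}\kappa\Big).\tag{5.1}$$
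In particular, (5.1) holds with probability at least $1-\delta$ in each of the following settings:

- **(a)** $\mathcal K=\mathbb R^d$, and $\dot\sigma\ge\kappa$ on all of $\mathbb R$.
- **(b)** $\mathcal K=\Theta$, where $\Theta$ is closed, convex and contains $0$, such as the ball of radius $B$.

**Remark 5.4.** With $\mathcal K=\mathbb R^d$, the first assertion is Theorem 5.3 of Di et al. (2025) with its tacit hypothesis stated. Section 6 shows that this hypothesis cannot simply be dropped.

Setting (b) covers bounded links such as the sigmoid. Setting (a) offers another way to treat them. If $\dot\sigma\ge\kappa$ on $[-2B,2B]$, continue $\sigma$ outside that interval by its tangent lines. This leaves the law of the labels unchanged, and (a) applies to RCDB run with the extended link.

**Remark 5.5.** The condition $0\in\mathcal K$ is used only to obtain $r_t\le1/\kappa$. Without it, one can use $r_t\le4B$, which replaces the term $2dL/\kappa$ in (5.1) by $8BdL$.

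### 5.2 Unknown Number of Adversarial Feedback

The guarantee of Di et al. (2025) for a guessed budget follows at once.

**Theorem 5.6.** In setting (a) or (b), use a number $\bar C$ in place of $C$ in (4.2). If $C\le\bar C$, then with probability at least $1-\delta$ the regret is $\tilde O(d\sqrt T/\kappa+d\bar C/\kappa)$. If $C>\bar C$, the regret is at most $4BT$.

## 6 A Counterexample for the Sigmoid Link Function

### 6.1 Key Ideas of the Construction

Comparing an action with itself gives $\phi_t=0$ and leaves the estimate unchanged. With a fixed context, RCDB therefore stops learning once such a pair has the strictly largest index. Using at most $d$ flips, an adversary can push the unconstrained MLE a distance of order $\log d$ in the wrong direction. By then the exploration bonus is only $O(\sqrt{\log d})$, so the algorithm settles on the worse action.

### 6.2 Theoretical Results

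**Theorem 6.1.** Fix $\delta\in(0,1)$. Let $\sigma(z)=1/(1+e^{-z})$, $B=1$ and $\kappa=\dot\sigma(1)$, and let $\Theta$ be the unit ball. For every sufficiently large $d$, there is a two-action instance satisfying Assumptions 3.1 and 3.2, with $C=d$ and $T=d^4$, that has the following property. Algorithm 1 with $\mathcal K=\mathbb R^d$ and parameters (4.2) has $\mathrm{Regret}(T)\ge T$ in every run.

The proof is in Appendix C. On these instances the right side of (5.1) is $\tilde O(T^{3/4})$. Hence Assumptions 3.1 and 3.2 alone do not imply the bound for the unconstrained MLE, whereas Theorem 5.3(b) gives it for the constrained one.

## 7 Conclusion

The regret bound of RCDB follows from one sum of leverage scores, used once for the noise and once for the regret. The proof needs no vector concentration inequality and no partition of the rounds. It also identifies where the slope bound must hold, and covers the constrained estimator at no extra cost.

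**Limitations and Future Works.** We treat only the upper bound for general link functions. The lower bound of Di et al. (2025) and their sigmoid-specific algorithm RCDB-S are separate results that we do not reprove. It would be interesting to know whether a variance-sensitive version of (B.3) also shortens the analysis of RCDB-S.

## A Proof of Theorems in Section 5

### A.1 Proof of Theorem 5.3

Consider a regular run in the event $\mathcal E$ of Lemma 5.2. Fix $t$ and put
$$u=\phi(x_t,a_t^*)-\phi(x_t,a_t),\qquad v=\phi(x_t,a_t^*)-\phi(x_t,b_t),$$
so that $r_t=(u+v)^\top\theta^*$. We bound $r_t$ in two ways.

First, (3.1) holds between $\theta_1=0$ and $\theta^*$. Since $u^\top\theta^*\ge0$ and $\sigma(u^\top\theta^*)$ is a probability,
$$\kappa\,u^\top\theta^*\le\sigma(u^\top\theta^*)-\sigma(0)\le1/2 .$$
The same holds for $v$, so $r_t\le1/\kappa$.

Second, the index of $(a_t,b_t)$ is at least that of $(a_t^*,b_t)$ and that of $(a_t,a_t^*)$. This means
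$$u^\top\theta_t+\beta\|v\|_{\Sigma_t^{-1}}\le\beta s_t,\qquad v^\top\theta_t+\beta\|u\|_{\Sigma_t^{-1}}\le\beta s_t .$$
Adding these and using Lemma 5.2 gives
$$r_t\le(u+v)^\top\theta_t+\beta\|u\|_{\Sigma_t^{-1}}+\beta\|v\|_{\Sigma_t^{-1}}\le2\beta s_t .$$

Now average the two bounds with weights $h_t$ and $1-h_t$:
$$r_t\le\frac{h_t}\kappa+2\beta(1-h_t)s_t\le\frac{h_t}\kappa+\frac{2\beta}{\sqrt\kappa}\Big(\sqrt{h_t}+\frac{Ch_t}{\sqrt d}\Big),$$
where the second inequality uses Lemma 5.1 and the value of $\alpha$. Lemma 5.1 also gives $\sum_th_t\le2dL$, and hence $\sum_t\sqrt{h_t}\le\sqrt{2dTL}$ by Cauchy–Schwarz. Summing over $t$ and inserting (4.3) yields (5.1).

Finally, every run is regular in settings (a) and (b). In (a), condition (3.1) holds for every $\theta$. In (b), the segments lie in $\Theta$ by convexity. ∎

### A.2 Proof of Theorem 5.6

If $C\le\bar C$, then $\bar C$ is also a valid budget and Theorem 5.3 applies. The second claim holds because $r_t\le4B$. ∎

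## B Proof of Lemmas 5.1 and 5.2

### B.1 Proof of Lemma 5.1

We have $\Sigma_{t+1}=\Sigma_t+\kappa w_t\phi_t\phi_t^\top$. Applying $\det(A\pm yy^\top)=(1\pm y^\top A^{-1}y)\det A$ to this update in both directions gives
$$1-h_t=\frac{\det\Sigma_t}{\det\Sigma_{t+1}}=\frac1{1+\kappa w_ts_t^2}.\tag{B.1}$$
Hence $0\le h_t<1$. Writing $\bar s=(1-h_t)s_t\le s_t$, we also obtain
$$h_t=(1-h_t)\kappa w_ts_t^2=\kappa\bar s\min\{s_t,\alpha\}\ge\kappa\bar s\min\{\bar s,\alpha\}.$$
Therefore $\bar s\le\max\{\sqrt{h_t/\kappa},\,h_t/(\kappa\alpha)\}$, which gives the first inequality.

Since $h_t\le-\log(1-h_t)$, the identity (B.1) telescopes to
$$\sum_{t=1}^Th_t\le\log\frac{\det\Sigma_{T+1}}{\lambda^d}\le d\log(1+4T/\lambda)\le2d\log(1+2T/\lambda),$$
where the second inequality uses $\Sigma_{T+1}\preceq(\lambda+4T)I$. ∎

### B.2 Proof of Lemma 5.2

**The noise.** Define
$$\epsilon_t=l_t-p_t,\qquad S_t=\sum_{i<t}w_i\epsilon_i\phi_i,\qquad Q_t=\kappa\|S_t\|^2_{\Sigma_t^{-1}}.$$
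Fix $t$, and put $m=\Sigma_{t+1}^{-1}S_t$ and $z=\kappa w_t\phi_t^\top m$. Both are $\mathcal F_t$-measurable. Expanding $\|S_t-\Sigma_tm\|^2_{\Sigma_t^{-1}}\ge0$ gives
$$Q_t\ge\kappa\big(2m^\top S_t-\|m\|_{\Sigma_t}^2\big)=\kappa\|S_t\|^2_{\Sigma_{t+1}^{-1}}+z^2/w_t,\tag{B.2}$$
where the equality uses $\Sigma_t=\Sigma_{t+1}-\kappa w_t\phi_t\phi_t^\top$. As $w_t\le1$, it follows that
$$Q_{t+1}=\kappa\|S_t\|^2_{\Sigma_{t+1}^{-1}}+2z\epsilon_t+w_th_t\epsilon_t^2\le Q_t-z^2+X,\qquad X:=2z\epsilon_t+h_t\epsilon_t^2 .$$

Given $\mathcal F_t$, the variable $X$ has mean $p_t(1-p_t)h_t\le h_t/4$. Its two possible values differ by $|2z+(1-2p_t)h_t|\le2|z|+h_t$. Hoeffding's lemma (Lemma D.1) therefore gives
$$\log\mathbb E\big[e^{Q_{t+1}-Q_t}\mid\mathcal F_t\big]\le-z^2+\frac{h_t}4+\frac{(2|z|+h_t)^2}8\le\frac{h_t}2,\tag{B.3}$$
where the last step uses $(2|z|+h_t)^2\le8z^2+2h_t^2$ and $h_t\le1$.

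Thus $\exp\big(Q_t-\frac12\sum_{i<t}h_i\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality (Lemma D.2) and Lemma 5.1, there is an event $\mathcal E$ of probability at least $1-\delta$ on which
$$Q_t\le\frac12\sum_{i<t}h_i+\log\frac1\delta\le dL\qquad\text{for all }t\in[T].\tag{B.4}$$

**The estimator.** Consider a regular run in $\mathcal E$, and let $\Delta=\theta_t-\theta^*$. For each $i<t$, the scalar mean value theorem gives
$$\big(\sigma(\phi_i^\top\theta_t)-\sigma(\phi_i^\top\theta^*)\big)\,\phi_i^\top\Delta\ge\kappa(\phi_i^\top\Delta)^2 .$$
Summing with weights $w_i$ and adding $\lambda\|\Delta\|_2^2$, we get
$$\|\Delta\|_{\Sigma_t}^2\le\langle g_t(\theta_t)-g_t(\theta^*),\Delta\rangle\le\|g_t(\theta^*)\|_{\Sigma_t^{-1}}\|\Delta\|_{\Sigma_t},$$
where the second inequality uses (4.1) and Cauchy–Schwarz. Moreover,
$$g_t(\theta^*)=\lambda\theta^*+\sum_{i<t}(l_i-o_i)w_i\phi_i-S_t .$$
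The middle sum has at most $C$ nonzero terms. Since $\lambda I\preceq\Sigma_i\preceq\Sigma_t$, each has $\Sigma_t^{-1}$-norm at most $w_is_i\le\alpha$, and $\lambda\theta^*$ has norm at most $\sqrt\lambda B$. Together with (B.4), this gives
$$\|\Delta\|_{\Sigma_t}\le\sqrt\lambda B+\alpha C+\sqrt{dL/\kappa}=\beta.\qquad∎$$

## C Proof of Theorem 6.1

Let $e_1$ be the first standard basis vector of $\mathbb R^d$. Take one context, two actions $+$ and $-$ with features $\pm e_1/2$, and $\theta^*=e_1$. All feature differences lie in $\{0,\pm e_1\}$, so both assumptions hold with $\kappa=\dot\sigma(1)$. The parameters are $\lambda=1$ and $\alpha=1/\sqrt{\kappa d}$.

Call a round *mixed* if $a_t\ne b_t$. The other rounds change neither $\Sigma_t$ nor $g_t$. The adversary reports that $-$ wins in each of the first $d$ mixed rounds, which takes at most $C=d$ flips.

Suppose that $k\le d$ mixed rounds have occurred before round $t$, with total weight $W_k$. Then
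$$\Sigma_t=I+\kappa W_ke_1e_1^\top,\qquad g_t(\theta)=\theta+W_k\,\sigma(e_1^\top\theta)\,e_1 .$$
Hence $\theta_t=-y_ke_1$, where $y_k\ge0$ satisfies
$$W_k=y_k(1+e^{y_k})\le e^{2y_k}-1.\tag{C.1}$$
The inequality uses $y_k\le e^{y_k}-1$.

The indices of $(+,+)$, of $(-,-)$ and of a mixed pair are, respectively,
$$-y_k,\qquad y_k,\qquad\frac{\beta}{\sqrt{1+\kappa W_k}}>0 .$$
So $(+,+)$ is not played, and $r_t\ge1$. It remains to show that a $(d+1)$-st mixed round never occurs.

Put $A_k=1+W_k$. For $k<d$ we have $1\le A_k\le d$, so the next mixed round has weight
$$\min\Big\{1,\sqrt{(1/\kappa+W_k)/d}\Big\}\ge\sqrt{A_k/d}.$$
Therefore
$$A_{k+1}\ge A_k+\sqrt{A_k/d}\ge\Big(\sqrt{A_k}+\frac1{3\sqrt d}\Big)^2 .$$
If $d$ mixed rounds occur, this gives $A_d\ge d/9$. By (C.1) and (4.3),
$$y_d\ge\frac12\log\frac d9,\qquad\frac\beta{\sqrt{1+\kappa W_d}}\le\frac\beta{\sqrt{\kappa A_d}}\le\frac{3(2+\sqrt L)}\kappa .$$

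Here $L=\log\big((1+2d^4)/\delta\big)=O(\log d)$. For large $d$, the pair $(-,-)$ thus has the strictly largest index after $d$ mixed rounds. Playing it leaves all indices unchanged, so it is played in every later round. Hence $r_t\ge1$ for all $t\in[T]$. ∎

## D Auxiliary Lemmas

**Lemma D.1** (Hoeffding, 1963). If a random variable $X$ takes values in an interval of length $\ell$, then $\log\mathbb E[e^X]\le\mathbb E[X]+\ell^2/8$.

**Lemma D.2** (Ville, 1939). If $(M_t)_{t\ge1}$ is a nonnegative supermartingale with $M_1=1$, then $\mathbb P(\exists t:M_t\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$.
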